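# Impartial Losses for Differentially Private Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private training can cost some groups more than others. Tran, Dinh and Fioretto traced this to two quantities that vary between individuals: the gradient norm, which governs clipping, and the Hessian trace, which governs noise. This paper asks whether a loss can make both quantities the same for everyone. Standard convex losses and softmax classifiers cannot. Linear regression with the Cauchy likelihood and a learned scale does, for arbitrarily large inputs and labels. The paper classifies all such losses that respect changes of origin and units, and shows that the Cauchy family is also forced for nondegenerate likelihood models with two outputs. It then gives versions of output perturbation and private gradient descent in which, under explicit stability conditions, every individual has exactly the same excessive risk. Neither uses group labels or a bound on the data.

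## 1 Introduction

Differential privacy (DP) [11] limits what a trained model reveals about any one person. Its cost in accuracy is often shared unequally [4].

Tran, Dinh and Fioretto [21] gave an explanation for output perturbation [7] and DP-SGD [1]. Clipping penalizes individuals with large gradients, and noise penalizes those whose loss has a large Hessian trace. Existing remedies start from a loss with these disparities and try to compensate for them. *Is there a learning problem in which neither disparity arises?*

The usual examples suggest a trade-off. With inputs of unit norm, the squared loss has equal Hessian traces, but its gradient grows with the residual. The absolute loss has equal gradient norms, but all of its curvature falls on the points that the model fits.

This paper shows that the trade-off can be avoided, and that there is very little freedom in how. Its contributions are as follows:

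1. It defines *impartial* losses, which have neither disparity, and rules out the standard models.
2. It shows that Cauchy regression with a learned scale is impartial.
3. It proves two uniqueness theorems, one for equivariant losses in any dimension and one for arbitrary architectures with two outputs.
4. It gives two private algorithms whose excessive risk gap is zero for all groups at once. For the second, the guarantee covers an entire run of gradient descent.

## 2 Related work

Three lines of work are relevant. The first measures the disparate impact of privacy. Tran et al. [21] introduce the excessive risk gap and expand it to second order. Their positive result on pure fairness concerns output perturbation with the squared loss and matching group input norms. Mangold et al. [15] bound the effect of privacy on classification fairness by $\tilde O(\sqrt d/n)$. Cummings et al. [9] prove an impossibility result for exact parity of error rates, which is a different notion.

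The second changes the training procedure. Xu et al. [23] clip each group separately, and [21] penalizes differences between groups. Esipova et al. [12] scale gradients by a common factor, which preserves their direction as long as no norm exceeds a chosen bound. Avella-Medina et al. [2] avoid clipping by using robust losses with bounded gradients. None of these guarantees a zero gap.

The third studies the Cauchy distribution. Its density is harmonic in location and scale [16]. Its negative log-likelihood is a Busemann function of the hyperbolic plane, so every observation pulls on the estimate with the same force [13, 19]. Related results hold for Poisson kernels on manifolds [14], and Cauchy regression is a known robust method [17].

This paper uses these facts for its basic example. The uniqueness theorems and the exact fairness guarantees appear to be new.

## 3 Preliminaries

Two datasets of $n$ records are *adjacent* if they differ in one record.

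**Definition 1.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in E]\le e^\epsilon\Pr[\mathcal M(D')\in E]+\delta$ for all adjacent $D,D'$ and all events $E$.

Throughout, $0<\epsilon\le1$ and $0<\delta\le1/2$. For a mechanism that makes $k$ queries, put
$$\Lambda=\log(8k/\delta),\qquad \sigma=2\sqrt{k\Lambda}/\epsilon,\qquad \rho_m=\sigma(\sqrt m+\sqrt{2\Lambda}).$$
*Bounded noise* in $\mathbb R^m$ is a draw from $\mathcal N(0,\sigma^2I)$, replaced by $0$ if its norm exceeds $\rho_m$. It is rotation invariant.

**Lemma 1.** Answer each of $k$ adaptive queries by adding independent bounded noise, multiplied by a public bound on its $L_2$ sensitivity. The result is $(\epsilon,\delta)$-DP. For each adjacent pair, the sensitivity bound is needed only at histories that are possible under both datasets.

## 4 Problem settings and goals

Each record $z$ has a $C^2$ loss $\ell_z$ on a connected open set $\Theta\subseteq\mathbb R^N$. The empirical risk is $\mathcal L=\frac1n\sum_i\ell_{z_i}$, with minimizer $\theta^*$. The paper writes $\Delta\ell=\operatorname{Tr}\nabla^2\ell$ for the Hessian trace. Constants hidden in $O(\cdot)$ are absolute.

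**Fairness.** The excessive risk of record $z$ under a private model $\tilde\theta$ is
$$R_z=\mathbb E[\ell_z(\tilde\theta)]-\ell_z(\theta^*).$$
Its averages over a group $a$ and over the dataset are $R_a$ and $R$. Pure fairness [21] asks that $\xi_a=|R_a-R|$ vanish for all groups. A mechanism is called *exactly fair* on $D$ if $R_z$ is the same for every possible record, in $D$ or not. This gives pure fairness however the groups are defined.

**Definition 2.** A loss is *impartial* if there are functions $G$ and $\tau$ such that
$$\|\nabla\ell_z(\theta)\|=G(\theta),\qquad \Delta\ell_z(\theta)=\tau(\theta)\qquad\text{for all }z,\theta.$$

Each condition is equivalent to the absence of one source of unfairness.

- The first holds exactly when, for every bound $C$, the clipping factor $\min(1,C/\|\nabla\ell_z\|)$ is common to all records. Clipping then only rescales the batch gradient.
- The second says that every difference $\ell_z-\ell_{z'}$ is harmonic. By the mean value property and its converse [3], this holds exactly when every rotation-invariant perturbation, confined to a closed ball in $\Theta$, costs all records the same.

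Proofs are in Appendix A.

## 5 Warm up: standard losses

A *likelihood loss* has the form $\ell_y(\theta)=-\log p_\theta(y)$. Here the input is held fixed, and $p_\theta$ is a positive probability density on the labels with respect to a $\sigma$-finite measure.

**Theorem 1.** Consider an impartial loss.

**(a)** If all $\ell_z$ are convex and bounded below on $\Theta=\mathbb R^N$, they differ only by constants.

**(b)** If it is a likelihood loss, then $\tau=G^2$ and each $\theta\mapsto p_\theta(y)$ is harmonic. Moreover, $p_\theta$ does not depend on $\theta$ in any of the following cases:

1. $\Theta=\mathbb R^N$.
2. There are finitely many labels, and $p_\theta(y)>1/2$ for some $\theta$ and $y$.
3. The density depends on $\theta$ smoothly through a single real output.

Part (a) is a direct application of a theorem of Boulmezaoud et al. [5]. Part (b) shows that no nonconstant smooth softmax network with the cross-entropy loss is impartial, whatever its architecture or input normalization. *A useful impartial likelihood needs at least two outputs and a parameter space with a boundary.* Location and scale are the natural candidates.

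## 6 An impartial loss: Cauchy regression

Let $\mathbb H=\mathbb R^d\times(0,\infty)$, with points $\theta=(\beta,s)$, and let $N=d+1\ge2$. For a record $z=(x,y)$ with $x\ne0$, define
$$u=\frac{x}{\|x\|},\qquad r=\frac{\langle\beta,x\rangle-y}{\|x\|},\qquad \ell_z(\beta,s)=\log(r^2+s^2)-\log s.\tag{1}$$
Up to a term free of $\theta$, this is the negative log-likelihood of a Cauchy prediction with median $\langle\beta,x\rangle$ and scale $s\|x\|$.

**Theorem 2.** The loss (1) is impartial, with $G=1/s$ and $\tau=1/s^2$. Perturb $\theta$ by a vector $\psi$ with last coordinate $\psi_s$.

**(a)** If $\psi$ is rotation invariant and $\|\psi\|\le s/2$, every record's expected loss increases by exactly $-\mathbb E\log(1+\psi_s/s)$.

**(b)** If $\psi\sim\mathcal N(0,\gamma^2s^2I)$ and $|s+\psi_s|$ is used as the new scale, the increases for any two records differ by at most $2\gamma^2e^{-1/(2\gamma^2)}$.

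For example, ordinary Gaussian noise with $\gamma=0.1$ costs everyone about $0.005$, and individual costs differ by less than $10^{-23}$.

Normalizing the input removes the effect of its norm. Perturbing the scale removes the effect of the residual. Noise in $\beta$ is most harmful to well-fitted records, noise in $s$ is least harmful to them, and the two variations cancel.

## 7 Why is the Cauchy likelihood forced?

A loss on $\mathbb H$ is *equivariant* if it has no preferred origin or unit. Formally, for every record $z$, every $t>0$ and every $c\in\mathbb R^d$, there is a record $z'$ for which $\ell_z(t\beta+c,ts)-\ell_{z'}(\beta,s)$ is constant. The loss (1) is equivariant.

**Theorem 3.** For any equivariant impartial loss on $\mathbb H$, there is a constant $k$ such that each $\ell_z$ is, up to an additive constant, $k$ times one of the following:
$$\log\frac{(\langle\beta,u\rangle-y)^2+s^2}{s},\qquad \|u\|=1,\ y\in\mathbb R;\tag{A}$$
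$$\log\frac{\sqrt{\|m\|^2+s^2}-\langle\zeta,m\rangle}{s},\qquad m=U\beta-m_0;\tag{B}$$
$$-\log s.\tag{C}$$
In (B), $U$ is a $2\times d$ matrix with orthonormal rows, $m_0\in\mathbb R^2$, and $\zeta\in\mathbb R^2$ is a unit vector. Conversely, any collection of the functions (A), (B), (C) is impartial.

Type (A) is Cauchy regression. Type (B) is its counterpart for an angle $\zeta$, the wrapped Cauchy likelihood in projected form [22]. Type (C) corresponds to a label at infinity.

The theorem assumes nothing about what a record is. *The linear predictor and the likelihood form of the loss are both consequences of impartiality and equivariance.* The proof matches poles in a Riccati equation, as in the classical theory of isoparametric hypersurfaces. This shows that the Hessian of $s\exp(\ell)$ is a multiple of a rank-two projection, a condition that can be integrated explicitly.

The next result drops equivariance and allows any smooth network.

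**Theorem 4.** Let $F:\Theta\to V\subseteq\mathbb R^2$ be smooth, with $V$ open, and let $(p_v)_{v\in V}$ be positive densities that are smooth in $v$. Suppose that $-\log p_{F(\theta)}(y)$ is impartial. Suppose also that $DF(\theta_0)$ has rank two, and that the score $\nabla_v\log p_v(y)$ takes at least five values at $v_0=F(\theta_0)$.

Then there are coordinates $(\mu,s)$ near $v_0$, and a sufficient statistic for this local model, whose law under $p_v$ is Cauchy with location $\mu$ and scale $s$.

## 8 Mitigation solution

This section turns the loss (1) into complete private algorithms.

### Output perturbation

Let $d_{\mathbb H}$ be the distance of the hyperbolic metric $\|d\theta\|^2/s^2$. Since $G=1/s$, every $\ell_z$ is 1-Lipschitz for $d_{\mathbb H}$. A dataset is *$\lambda$-conditioned* if it has a minimizer $\theta^*=(\beta^*,s^*)$ with
$$\mathcal L(\theta)-\mathcal L(\theta^*)\ge\lambda\min(t,t^2),\qquad t=d_{\mathbb H}(\theta,\theta^*),\quad\text{for all }\theta.$$
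This replaces strong convexity. It holds for typical data without any moment assumption.

**Proposition 1.** Let the records be i.i.d., with $y=\langle\beta_0,x\rangle+\|x\|w$. Assume that $w$ is symmetric, atomless and independent of $x$, and that $x$ gives no mass to any hyperplane through $0$. Then there is $\lambda>0$ such that, almost surely, the dataset is $\lambda$-conditioned for all large $n$, and $\beta^*\to\beta_0$.

The algorithm follows propose-test-release [10]. Put $\alpha=8/(n\lambda)$. Call $D$ *stable* if $D$ and all adjacent $D'$ have unique minimizers, and
$$\|\theta^*(D)-\theta^*(D')\|\le\alpha\min\{s^*(D),s^*(D')\}.$$
Let $j(D)$ be the least number of records that must be changed to make $D$ unstable.

> **Algorithm 1.** Draw bounded noise $\psi_1,\psi_2\in\mathbb R$ and $\psi_3\in\mathbb R^N$, with $k=3$.
> 1. If $j(D)+\psi_1\le\rho_1$, stop without a model.
> 2. Set $\hat s=s^*\exp(\alpha\psi_2)$.
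> 3. Output $\tilde\theta=\theta^*+2\alpha\hat s\,\psi_3$.

**Theorem 5.** Let $0<\lambda\le1/N$ and $n\ge K\log(1/\delta)/(\lambda^2\epsilon)$, for a large absolute constant $K$. Algorithm 1 is $(\epsilon,\delta)$-DP. On every $\lambda$-conditioned dataset it always returns a model and is exactly fair, with
$$0\le R=O\!\left(\frac{\log(1/\delta)}{n^2\lambda^2\epsilon^2}\right).$$

### Gradient perturbation

The normalized gradient of (1) is the unit vector
$$g_z(\theta)=s\nabla\ell_z(\theta)=\frac{(2rs\,u,\ s^2-r^2)}{r^2+s^2}.\tag{2}$$
Fix a public $\theta_0\in\mathbb H$ and $0<\eta\le1/2$. Non-private gradient descent with learning rate $\eta s^2$ is
$$\theta_{t+1}=M(\theta_t),\qquad M(\theta)=\theta-\frac{\eta s}{n}\sum_ig_{z_i}(\theta).$$
In this subsection, excessive risk is measured against $\theta_T$. This extends the one-step comparison of [21] to the whole run.

Impartiality makes each noise injection fair when it happens, but the noise also changes later gradients. Algorithm 2 handles this by running in $\mathbb C^N$, where rotation-invariant noise does not bias holomorphic functions. The use of imaginary noise to cancel bias comes from the literature on measurement error [20]. A final sampling step returns a real model, using the Poisson kernel at a complex point:
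$$\mathsf P(\zeta,a)=\frac{1-\zeta^2}{(1-2a\zeta+\zeta^2)^{N/2}},\qquad|\zeta|<1,\ a\in[-1,1].$$

> **Algorithm 2.** Extend (2) to $\mathbb C^N$ as a rational function, with value $0$ where it is undefined. Let $\pi_2$ clip to norm $2$, and set $\vartheta_0=\theta_0$.
> 1. For $t=0,\dots,T-1$, draw bounded noise $\psi_t\in\mathbb C^N=\mathbb R^{2N}$, with $k=T$. Writing $s(\vartheta)$ for the last coordinate, set
> $$\vartheta_{t+1}=\vartheta_t-\frac{\eta\,s(\vartheta_t)}n\Big(\sum_i\pi_2\big(g_{z_i}(\vartheta_t)\big)+4\psi_t\Big).$$
> 2. Write $\vartheta_T=p+\mathrm iv$ with $p,v$ real. If $v=0$, output $p$.
> 3. Otherwise output $\tilde\theta=p+N\|v\|\omega$. Here $\omega$ has density $\operatorname{Re}\mathsf P(\mathrm i/N,\langle v,\omega\rangle/\|v\|)$ with respect to the uniform law on the unit sphere of $\mathbb R^N$.

The density in line 3 lies between $0$ and $5/3$, so rejection sampling is efficient. The cost depends on the noise level and on the stability of the non-private run:
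$$\rho=\frac{16\sqrt{T\Lambda(N+\Lambda)}}{n\epsilon},\qquad \Gamma=1+\eta\max_{t\le T}\sum_{j=1}^t\frac{s_j}{s_t}\Big\|\frac{\partial\theta_t}{\partial\theta_j}\Big\|.$$

**Theorem 6.** Algorithm 2 is $(\epsilon,\delta)$-DP. There is an absolute constant $c>0$ for which the following hold.

**(a)** If $\rho\,\Gamma(\Gamma+N)\le c$, the algorithm is exactly fair, and $0\le R\le320N\Gamma^2\rho^2$.

**(b)** Every dataset has $\Gamma\le e^{O(\eta T)}$.

**(c)** If the dataset is $\lambda$-conditioned and $\|\theta_0-\theta^*\|\le c\lambda s^*$, then $\Gamma\le1+3/\lambda$ for all $T$, and $\|\theta_T-\theta^*\|\le(1-\eta\lambda)^T\|\theta_0-\theta^*\|$.

The algorithm does not need to know or test $\Gamma$. *With the other parameters fixed and $n$ large enough, the whole run is exactly fair on every dataset.*

## 9 Limitations and conclusions

The two causes of unfairness identified in [21] can both be removed by the choice of loss. Within the classes of Theorems 3 and 4, this leads to the Cauchy likelihood.

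Several limitations remain. First, fairness concerns the expected loss, here the log score of a predictive distribution. The loss is non-convex and unbounded below, and its predictive scale is proportional to $\|x\|$. Second, no efficient implementation is given for the test in Algorithm 1. Algorithm 2 is efficient, but its bound has extra polynomial factors in $d$ and $T$. Exact fairness is not claimed for a whole run of ordinary DP-SGD. Finally, the paper does not classify non-equivariant models with three or more outputs. Sums of losses (1) on separate parameter blocks give impartial examples of that kind.

## A Missing proofs

The proofs use a standard fact from Riemannian geometry [18]. If a smooth function has unit gradient $\nu$ and Hessian operator $S$, then $S\nu=0$ and the integral curves of $\nu$ are geodesics. Along them, in a parallel frame of $\nu^\perp$,
$$\dot S+S^2+\mathcal K I=0,\tag{3}$$
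provided the manifold is a surface of curvature $\mathcal K$ or has constant curvature $\mathcal K$.

### Proof of Lemma 1

Fix adjacent datasets. At a history that is impossible under one of them, redefine its query value to equal that of the other. If the history is impossible under both, set both values to zero. Neither output law changes, and the sensitivity bounds now hold at all histories.

Without truncation, Gaussian composition bounds the Rényi divergence of each order $q>1$ by $q\kappa$, where $\kappa=k/(2\sigma^2)=\epsilon^2/(8\Lambda)$. This gives the DP inequality with parameters $(\kappa+2\sqrt{\kappa\log(2/\delta)},\delta/2)$ [6], and the first parameter is at most $\epsilon$.

By Gaussian concentration, truncation changes each law by at most $ke^{-\Lambda}=\delta/8$ in total variation. This adds at most $(1+e^\epsilon)\delta/8\le\delta/2$. ∎

### Proof of Theorem 1

(a) Theorem 3.8 of [5] states that two convex $C^2$ functions on a Hilbert space differ by a constant if they are bounded below and their gradient norms agree everywhere.

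(b) From $p=e^{-\ell}$ one gets $\Delta p=(G^2-\tau)p$. Hence $\int p\,\Delta\varphi\,d\theta=\int(G^2-\tau)p\,\varphi\,d\theta$ for every smooth compactly supported $\varphi$. Integrating over $y$ by Fubini's theorem gives $0=\int(G^2-\tau)\varphi\,d\theta$. So $\tau=G^2$ and $p$ is harmonic.

In case 1, positive harmonic functions on $\mathbb R^N$ are constant.

In case 2, the identity $\sum_{y'}\nabla p_\theta(y')=0$ and the triangle inequality give $p_\theta(y)G\le(1-p_\theta(y))G$. Thus $G=0$ on the nonempty open set where $p_\theta(y)>1/2$. Harmonic functions are analytic, so $p_\theta$ is constant on $\Theta$.

In case 3, suppose $G>0$ on a ball around $\theta_0$. There, all gradients are parallel and of equal length. Hence $\ell_y(\theta)-\ell_y(\theta_0)=\pm\phi(\theta)$ for one function $\phi$, with a sign that depends only on $y$. Normalization gives $qe^{-\phi}+(1-q)e^{\phi}=1$ for a constant $q\in[0,1]$. This equation has at most two roots, so $\phi$ is constant, contradicting $G>0$. ∎

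### Proof of Theorem 2

Differentiation gives (2), which is a unit vector. The function $\log(r^2+s^2)$ is harmonic in $(r,s)$, and $r,s$ are orthonormal affine coordinates of $\theta$. It is therefore harmonic in $\theta$, and $\Delta\ell_z=\Delta(-\log s)=1/s^2$. The mean value property gives (a).

For (b), put $w=r+\mathrm is$ and $Z=\langle u,\psi_\beta\rangle+\mathrm i\psi_s$. The phase of $Z$ is uniform, and $|Z|^2/(2\gamma^2s^2)$ is a standard exponential variable. With $a=|w|^2/(2\gamma^2s^2)\ge1/(2\gamma^2)$, Jensen's formula gives
$$\mathbb E\log\frac{|w+Z|^2}{|w|^2}=\mathbb E\log\max\Big(1,\frac{|Z|^2}{|w|^2}\Big)=\int_a^\infty\frac{e^{-t}}t\,dt\in\Big[0,\frac{e^{-a}}a\Big].$$
The remaining term, $-\mathbb E\log|1+\psi_s/s|$, is finite and common to all records. ∎

### Proof of Theorem 3

**1. Normalization.** Differentiating the equivariance relation shows that $sG$ and $s^2\tau$ are constant. If $G=0$, take $k=0$. Otherwise, after dividing all losses by one nonzero constant, each $\ell=\ell_z$ satisfies
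$$\|\nabla\ell\|=1/s,\qquad\Delta\ell=b/s^2,\qquad b\ge0.$$
Since $\ell+b\log s$ is harmonic, $\ell$ is analytic. It is enough to identify it on one ball.

If $\nabla_\beta\ell\equiv0$, then $\ell$ is of type (C). Otherwise, work on a ball where $\nabla_\beta\ell\ne0$. Let $\mathbf e$ be the last basis vector, $\nu=s\nabla\ell$, and $\nu_s=\langle\nu,\mathbf e\rangle\in(-1,1)$.

**2. The Hessian.** In the hyperbolic metric, $\ell$ has unit gradient. Its hyperbolic Hessian, in the orthonormal frame $s\partial_j$, is
$$S=s^2\nabla^2\ell+\mathbf e\nu^{T}+\nu\mathbf e^{T}-\nu_sI,\qquad\operatorname{Tr}S=b-(d-1)\nu_s.$$
Differentiating $\|\nabla\ell\|^2=s^{-2}$ gives $s^2(\nabla^2\ell)\nu=-\mathbf e$. Along the gradient curve $\dot\theta=s\nu$, it follows that $\dot\nu_s=\nu_s^2-1$. After a shift of time, $\nu_s=-\tanh t$.

By (3) with $\mathcal K=-1$, the $d$ eigenvalues of $S$ on $\nu^\perp$ solve $\dot k_j=1-k_j^2$. Each is either constantly $\pm1$ or equal to $1-2c_j/(X+c_j)$, where $X=e^{2t}$ and $c_j\ne0$. The trace identity reads
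$$\sum_{j=1}^dk_j=b+(d-1)\Big(1-\frac2{X+1}\Big).$$
Both sides are rational functions of $X$. Comparing poles and residues, exactly $d-1$ eigenvalues are nonconstant, and each has $c_j=1$. These equal $-\nu_s$. The remaining eigenvalue equals $b$, so $b=1$.

Let $v\perp\nu$ be a unit eigenvector for this last eigenvalue. Then $S+\nu_sI+\nu\nu^{T}=(1+\nu_s)P$, where $P=\nu\nu^{T}+vv^{T}$ is a rank-two orthogonal projection.

Put $f=s\exp(\ell)$ and $\kappa=\exp(\ell)(1+\nu_s)/s>0$. Direct differentiation gives
$$\nabla f=\exp(\ell)(\mathbf e+\nu),\qquad\nabla^2f=s^{-1}\exp(\ell)\,(S+\nu_sI+\nu\nu^{T}).$$
Therefore
$$\nabla^2f=\kappa P,\qquad\partial_sf=\kappa s,\qquad\|\nabla f\|^2=2\kappa f.\tag{4}$$
In particular, $P$ is smooth.

**3. A constant of integration.** Let $Q=I-P$ and $q=Q\mathbf e$. Differentiating $\partial_sf=\kappa s$ gives $\nabla\kappa=-\kappa q/s$, which lies in $\ker P$.

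Differentiating $P^2=P$ gives $P(\partial_XP)P=Q(\partial_XP)Q=0$ for every direction $X$. Hence
$$\nabla^3f(X,Y,Z)=\partial_X\kappa\,\langle PY,Z\rangle+\partial_Y\kappa\,\langle PX,Z\rangle+\partial_Z\kappa\,\langle PX,Y\rangle\tag{5}$$
whenever $Y$ and $Z$ lie in the same eigenspace of $P$. Both sides are symmetric and trilinear, and among three eigenvectors of $P$ two share an eigenspace. So (5) holds for all $X,Y,Z$.

Comparing (5) with the derivative of $\kappa P$ yields
$$\partial_XP=-\frac{q(PX)^{T}+(PX)q^{T}}s,\qquad\partial_Xq=\frac{\langle X,P\mathbf e\rangle q+\|q\|^2PX}s.$$
Let $\varphi=1/\kappa$. Then $\nabla\varphi=(\varphi/s)q$ and $\nabla(\varphi/s)=-(\varphi/s^2)P\mathbf e$. It follows that
$$\nabla^2\varphi=\frac{\varphi\|q\|^2}{s^2}P=\|\nabla\varphi\|^2\,\nabla^2f.\tag{6}$$
Since $P\nabla\varphi=0$, equation (6) shows that $\gamma=\|\nabla\varphi\|$ is constant.

**4. The case $\gamma=0$.** Here $q=0$, and $\kappa$ and $P$ are constant. So $P=uu^{T}+\mathbf e\mathbf e^{T}$ for a unit vector $u\perp\mathbf e$. The gradient of $f$ lies in the range of $P$, and (4) gives $\nabla f=\kappa\big((\langle\beta,u\rangle-y)u+s\mathbf e\big)$ for some $y$. Then $f=\|\nabla f\|^2/(2\kappa)$, which gives type (A).

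**5. The case $\gamma>0$.** By (6), the Hessian of $\varphi^2/2$ is $\gamma^2\Pi$, where $\Pi=P+\gamma^{-2}\nabla\varphi\nabla\varphi^{T}$. This is a rank-three orthogonal projection, and its range contains $\mathbf e$, $\nabla f$ and $\nabla\varphi$.

The argument for (5), now with a constant multiplier, shows that $\nabla^3(\varphi^2)=0$. So $\Pi$ is constant and $\varphi\nabla\varphi=\gamma^2\Pi(\theta-\theta_1)$ for some $\theta_1$. The last coordinate of this vector is $\varphi^2\|q\|^2/s=\gamma^2s$. Taking norms gives
$$\varphi=\gamma J,\qquad J=\sqrt{\|m\|^2+s^2},$$
with $m=U\beta-m_0$ as in (B). The rows of $U$, together with $\mathbf e$, span the range of $\Pi$.

By (6), $\gamma f-J$ is affine. Its gradient lies in the range of $\Pi$, and its $s$-derivative vanishes by (4). Thus $\gamma f=J-\langle\zeta,m\rangle-c$ for some $\zeta\in\mathbb R^2$ and $c\in\mathbb R$. The last identity in (4) becomes $\|\zeta\|^2-1=-2c/J$. Since $J$ is not constant, $c=0$ and $\|\zeta\|=1$. This gives type (B).

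**6. Converse.** For each of (A), (B), (C), the function $f=s\exp(\ell)$ satisfies $\|\nabla f\|^2=2f\,\partial_sf/s$ and $\Delta f=2\partial_sf/s$. Substituting $\ell=\log f-\log s$ gives $\|\nabla\ell\|^2=\Delta\ell=1/s^2$. ∎

### Proof of Theorem 4

Let $\phi_y(v)=-\log p_v(y)$. Choose a smooth local right inverse of $F$ through $\theta_0$, and use it to regard $A=DF\,DF^{T}$, $B=\Delta F$ and $G$ as functions of $v$. The chain rule and Theorem 1(b) give
$$\nabla\phi_y^{T}A\nabla\phi_y=G^2,\qquad\operatorname{Tr}(A\nabla^2\phi_y)+\langle B,\nabla\phi_y\rangle=G^2.$$
Near $v_0$, the matrix $A$ is positive definite and five of the scores remain distinct. In particular, $G>0$.

Use the Riemannian metric $\mathsf g=G^2A^{-1}$. Each $\phi_y$ then has a unit gradient $\nu_y$, and its Laplacian is $1+\omega(\nu_y)$ for a smooth one-form $\omega$ that does not depend on $y$. By (3),
$$(\nabla_\nu\omega)(\nu)+\omega(\nu)^2+2\omega(\nu)+1+\mathcal K=0\qquad\text{for }\nu=\nu_y.$$
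At each point, the left side is a trigonometric polynomial of degree at most two in the angle of $\nu$. It has five zeros, so it vanishes identically. Its odd part gives $\omega=0$ throughout the neighborhood, and then $\mathcal K=-1$.

Hence there are local coordinates $(\mu,s)$ in which $\mathsf g$ is the metric of the hyperbolic half-plane. On a surface, a function with unit gradient and Laplacian one satisfies
$$\operatorname{Hess}\phi=\mathsf g-d\phi\otimes d\phi.\tag{7}$$
Along any curve, (7) is an ordinary differential equation for $d\phi$. So on a connected neighborhood, $d\phi(v_0)$ determines $\phi$ up to a constant.

The functions $b_\zeta=\log\frac{(\mu-\zeta)^2+s^2}s$ and $b_\infty=-\log s$ solve (7), and their gradients at $v_0$ cover the unit circle once. Thus there is a measurable statistic $\zeta(y)\in\mathbb R\cup\{\infty\}$ with
$$p_v(y)/p_{v_0}(y)=H(v,\zeta(y)),\qquad H(v,\zeta)=\exp\big(b_\zeta(v_0)-b_\zeta(v)\big).$$
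This shows that $\zeta$ is sufficient.

Let $m$ be its law under $p_{v_0}$. The harmonic function $\int H(v,\zeta)\,dm(\zeta)$ equals one near $v_0$, and hence on the whole half-plane. The Cauchy law with parameter $v_0$ has the same property. Now $H$ is the normalized Poisson kernel, and a positive harmonic function has a unique representing measure by Herglotz's theorem [3]. So $m$ is that Cauchy law. Under $p_v$, the law of $\zeta$ is $H(v,\cdot)\,dm$, which is Cauchy with parameter $v$. ∎

### Proof of Proposition 1

By equivariance, assume $\beta_0=0$. Let $o=(0,1)$ and $t=d_{\mathbb H}(\theta,o)$, so that $2\cosh t=(1+\|\beta\|^2+s^2)/s$. For the unit vector $v=(\beta,-1)/\sqrt{1+\|\beta\|^2}$,
$$\ell_z(\theta)-\ell_z(o)\ge t+\log\frac{\min\{1,\langle v,(u,w)\rangle^2\}}{1+w^2}.$$
The law of $(u,w)$ gives no mass to hyperplanes through $0$. By compactness of the sphere, there is $\gamma\in(0,1)$ such that, for every unit $v$, the event
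$$|\langle v,(u,w)\rangle|\le\gamma\quad\text{or}\quad1+w^2\ge1/\gamma$$
has probability at most $1/8$. These events form a VC class. Almost surely, their empirical frequencies are therefore all at most $1/4$ for large $n$. Using the Lipschitz bound $-t$ on the exceptional records gives
$$\mathcal L(\theta)-\mathcal L(o)\ge t/2+3\log\gamma.\tag{8}$$

Next, define $\Phi(\mu,s)=\mathbb E\log\frac{(\mu-w)^2+s^2}{s(1+w^2)}$. The same estimate shows that $\Phi$ is coercive. By (7) and the absence of atoms, its hyperbolic Hessian is positive definite. It thus has a unique, nondegenerate minimizer, as in the classical sample case [8]. By symmetry, the minimizer is $(0,s_0)$ and $\Phi_{\mu s}=0$ there.

The population risk $\mathbb E\,\Phi(\langle\beta,u\rangle,s)$ then has the unique minimizer $(0,s_0)$. Its Hessian there is $\operatorname{diag}(\Phi_{\mu\mu}\mathbb E[uu^{T}],\Phi_{ss})\succ0$.

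Derivatives of $\ell_z$ of orders one to three are bounded on compact sets, uniformly in $z$. So, almost surely, $\mathcal L-\mathcal L(o)$ converges to the population risk in $C^2$ on compact sets. Together with (8), this gives $\theta^*\to(0,s_0)$.

The growth condition, with a fixed $\lambda$, now follows in three regions. Near $\theta^*$ it follows from the Hessian, far away from (8), and on the remaining compact set from uniform convergence. ∎

### Proof of Theorem 5

The assumptions give $4\alpha\rho_N\le1/2$. In particular, $s^*/2\le\hat s\le2s^*$.

**1. Privacy.** The query $j$ has sensitivity one. An unstable dataset cannot pass line 1. So if passing is possible under two adjacent datasets, both are stable. Then $\log s^*$ differs by at most $\alpha$, and $\theta^*$ by at most $2\alpha\hat s$. Lemma 1 applies.

**2. Passing the test.** Let $D$ be $\lambda$-conditioned. By equivariance, assume $\theta^*=(0,1)$, so that $\nabla^2\mathcal L(\theta^*)\succeq2\lambda I$. Put $h=\lceil2\rho_1\rceil+1$. Then $h\le c\lambda^2n$, where $c$ can be made as small as needed by increasing $K$.

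Let $\mathcal L'$ be the risk after changing at most $h$ records, and put $t_0=2h/(n\lambda)\le2c\lambda$. The difference $\mathcal L'-\mathcal L$ is $2h/n$-Lipschitz for $d_{\mathbb H}$. At distance $t>t_0$ from $\theta^*$,
$$\mathcal L'(\theta)-\mathcal L'(\theta^*)\ge\lambda t\,(\min(1,t)-t_0)>0.$$
So $\mathcal L'$ attains its minimum, and all its minimizers lie in the Euclidean ball of radius $e^{t_0}-1\le2t_0\le1/2$ around $\theta^*$.

On $\{s\ge1/2\}$, the second and third derivatives of every $\ell_z$ have operator norm $O(1)$. On this ball, therefore,
$$\nabla^2\mathcal L'\succeq\big(2\lambda-O(t_0+h/n)\big)I\succeq\lambda I,$$
and the minimizer is unique.

If two such datasets are adjacent, their minimizers satisfy $\lambda\|\theta'-\theta''\|\le\|\nabla\mathcal L'(\theta'')\|\le4/n$. Hence $\|\theta'-\theta''\|\le\alpha\min(s',s'')$. All datasets within $h-1$ changes of $D$ are thus stable. So $j(D)>2\rho_1$, and the test always passes.

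**3. Fairness.** Given $\hat s$, the final perturbation is rotation invariant and has norm at most $s^*/2$. Theorem 2(a) gives $R_z=-\mathbb E\log(1+X)$ for all $z$, where $X=\tilde s/s^*-1$ has mean zero. Since
$$0\le X-\log(1+X)\le X^2\qquad\text{for }|X|\le1/2,\tag{9}$$
the common value lies between $0$ and $(4\alpha\sigma)^2$. ∎

### Proof of Theorem 6

Each clipped sum has sensitivity $4$, so privacy follows from Lemma 1 and post-processing. Steps 1 to 4 prove (a).

**1. A region without clipping.** Since $\|g_z\|=1$ at real points, $s_{t+1}\ge(1-\eta)s_t\ge s_t/2$. Let $B_t\subset\mathbb C^N$ be the open ball of radius $s_t/4$ around $\theta_t$.

On $B_t$, each of $r\pm\mathrm is$ differs from its value at $\theta_t$ by at most $\sqrt2\,s_t/4$. Those two values have the same modulus, which is at least $s_t$. So neither function vanishes, and $\chi=(r+\mathrm is)/(r-\mathrm is)$ satisfies $|\chi|^{\pm1}\le2.1$. Formula (2) gives
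$$g_z=\Big(\frac{\chi-\chi^{-1}}{2\mathrm i}\,u,\ -\frac{\chi+\chi^{-1}}2\Big),\qquad\|g_z\|^2=\frac{|\chi|^2+|\chi|^{-2}}2<4.$$
Thus clipping is inactive on $B_t$. The map $M-\mathrm{id}$ is holomorphic there, with norm at most $3\eta s_t$. Also, $\log(r^2+s^2)$ extends holomorphically to $B_t$.

**2. The run stays in this region.** Consider any noise vectors with $\|\psi_t\|\le\rho_{2N}$, so that $4\|\psi_t\|/n\le\rho$. Put $E_t=\vartheta_t-\theta_t$ and $a_t=\|E_t\|/s_t$.

By Cauchy's estimates, the Taylor term of order $k$ of $M-\mathrm{id}$ at $\theta_t$, evaluated on $E_t$, has norm at most $3\eta s_t(4a_t)^k$. If $a_t\le1/8$, it follows that
$$\|E_{t+1}-DM(\theta_t)E_t\|\le\eta s_t(96a_t^2+2\rho)\le2\eta s_{t+1}(96a_t^2+2\rho).$$
Unrolling from $E_0=0$ gives
$$a_t\le2\Gamma\big(96\max_{j<t}a_j^2+2\rho\big).$$
Let $\bar a=8\Gamma\rho$. For small $c$, one has $96\bar a^2\le2\rho$ and $(N+1)\bar a\le1/8$. By induction, $a_t\le\bar a$ for all $t\le T$.

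**3. The run is unbiased for holomorphic functions.** Let $h$ be holomorphic on $B_T$, and fix $\psi=(\psi_0,\dots,\psi_{T-1})$. By steps 1 and 2, the function $\zeta\mapsto h(\vartheta_T(\zeta\psi))$ is holomorphic for $|\zeta|<1$ and continuous for $|\zeta|\le1$. Its mean over the unit circle is its value at $0$, which is $h(\theta_T)$. The law of $\psi$ is invariant under multiplication by a unit complex number. Hence
$$\mathbb E\,h(\vartheta_T)=h(\theta_T).\tag{10}$$

**4. Returning to a real model.** For $a\in[-1,1]$, the number $1-N^{-2}-2\mathrm ia/N$ has argument at most $2\arctan(1/N)\le2/N$ in absolute value. So $|\arg\mathsf P(\mathrm i/N,a)|\le1$, and the real part is positive. Its modulus is at most $(1+N^{-2})(1-N^{-2})^{-N/2}\le5/3$.

Now let $h$ also be real and harmonic on the real points of $B_T$, and suppose $v\ne0$. The closed complex ball of radius $N\|v\|$ around $p$ lies in $B_T$, because $(N+1)\bar a\le1/8$. For real $|\zeta|<1$, Poisson's formula [3] states that
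$$h(p+N\zeta v)=\int\mathsf P\big(\zeta,\langle v,\omega\rangle/\|v\|\big)\,h(p+N\|v\|\omega)\,d\omega,$$
where $d\omega$ is the uniform law on the sphere. Both sides are holomorphic on the unit disc, so the identity also holds at $\zeta=\mathrm i/N$.

With $h=1$, which needs no restriction on $p$ and $v$, this shows that line 3 uses a probability density. In general, taking real parts gives $\mathbb E[h(\tilde\theta)\mid\vartheta_T]=\operatorname{Re}h(\vartheta_T)$. This also holds when $v=0$. By (10),
$$\mathbb E\,h(\tilde\theta)=h(\theta_T).$$

Put $X=\tilde s/s_T-1$. Taking $h=\log(r^2+s^2)$ gives $R_z=-\mathbb E\log(1+X)$ for every record $z$. Taking $h=s$ gives $\mathbb EX=0$. Finally, $|X|\le\bar a(1+N|\omega_N|)\le1/8$ and $\mathbb E\,\omega_N^2\le5/(3N)$. By (9),
$$0\le R\le\bar a^2(2+10N/3)\le320N\Gamma^2\rho^2.$$

**5. Bounds on $\Gamma$.** Cauchy's estimate gives $\|DM(\theta_t)\|\le1+12\eta$ on every dataset. Together with $s_t/s_{t+1}\le1/(1-\eta)$, this proves (b).

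For (c), use equivariance to set $\theta^*=(0,1)$. Then $DM(\theta^*)=I-\eta\nabla^2\mathcal L(\theta^*)$. This Hessian is at least $2\lambda I$ and has trace one, so $\lambda\le1/4$ and $\|DM(\theta^*)\|\le1-2\eta\lambda$.

The derivative $DM$ is $O(\eta)$-Lipschitz on the ball of radius $1/2$ around $\theta^*$. For small $c$, the map $M$ is therefore a $(1-\eta\lambda)$-contraction of the ball of radius $c\lambda$, with fixed point $\theta^*$. On this ball $s_j/s_t\le3$. Summing the geometric series gives $\Gamma\le1+3/\lambda$. ∎
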